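# Large-Scale Block Diagonally Dominant Quadratic Programming: Tree Hierarchies, Independent Regularization, and Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block diagonally dominant quadratic programs can be solved by agents that tolerate arbitrary delays. However, convergence slows as the dominance margin shrinks, and regularizing to restore speed changes the solution. We show that every positive definite, strictly block diagonally dominant matrix is approximated by a quadratic form on a shallow tree, whose leaves hold logarithmically many copies of each agent's state. The approximation factor is polylogarithmic in the problem size and the inverse relative margin, and it is independent of the block size. The tree depends only on the matrix, and it serves all convex local costs, set constraints, and regularizations at once. It yields a randomized sequential algorithm that solves strictly feasible programs to high accuracy in nearly linear time, when the local sets are polytopes or convex bodies of fixed dimension. The running time is polynomial in the block size and the number of constraints per agent. For unconstrained programs with independently chosen regularizations, agents linked along the precomputed tree reach a prescribed accuracy in polylogarithmically many totally asynchronous communication cycles. Copies are necessary: without them, no comparable tree exists even for a square grid.

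## I. Introduction

Many problems in multi-agent control, estimation, and learning have a quadratic objective that couples neighboring agents, together with a constraint set for each agent. In large networks, one would like to solve such problems at a cost close to that of reading the data.

Ubl and Hale [1], building on [2], showed that strict block diagonal dominance lets projected gradient descent solve these problems under total asynchrony. Their bound on the number of communication cycles can grow linearly with $\kappa$, the ratio of the largest diagonal block to the smallest dominance margin. Agents can speed up convergence by regularizing independently, but only by accepting error in the solution. That work also points out that an agent cannot tell how its regularization affects the global condition number, and it leaves functional constraints for future study.

Another line of research removes the polynomial dependence on conditioning by using graph structure. Nearly linear time solvers exist for symmetric diagonally dominant systems [3] and for their block analogues [4]. With scalar states and nonnegativity constraints, Chen, Peng, and Wang [5] obtain nearly linear time for Laplacians, and Vladu [6] needs $\tilde O(N^{1/3})$ linear solves for M-matrices of order $N$. The method of [5] rests on low-stretch spanning trees, which have no known analogue for block matrices [4]. For vector states with general local constraints, the best earlier bounds known to us use about $\sqrt\kappa$ accelerated gradient steps or about $\sqrt N$ interior point steps.

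In this paper, we prove a structure theorem for the matrices considered in [1]. Each agent receives a few copies of its state, and the copies are placed at the leaves of a tree of logarithmic height. They interact only through a small number of variables at their ancestors. Copying a state onto the tree and averaging it back distort the quadratic form by only a polylogarithmic factor (Theorem 1). Both operations respect convexity, so one tree works for all local costs and constraints, and for separable convex coupling constraints (Theorem 3).

Two algorithms follow. The first is sequential. It takes nearly linear time for strictly feasible problems with polytopes or fixed-dimensional convex sets, with polynomial dependence on the block size and on the numbers of local and linear coupling constraints (Theorem 4). The second is totally asynchronous. It solves unconstrained problems with independent regularizations in polylogarithmically many cycles, once the tree has been built and its links provided (Theorem 5). We do not obtain a polylogarithmic cycle bound for constrained problems.

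The structure theorem is a quadratic counterpart of Räcke's hierarchy for cuts and congestion [7]. Overlapping subdomains with spectral coarse spaces [8], auxiliary space preconditioning [9], and constraint decomposition [10] are established ideas in numerical analysis. Our contribution is a hierarchy with polylogarithmic overlap, width, and distortion on every weighted network. The proof uses Hardy inequalities from positive supersolutions [11], Cauchy sketches [12], domination of block operators by scalar ones [13], and randomized subspace iteration [14]. Modifying a Laplacian on selected vertices to find balanced cuts appears in [15].

Section II states the problems. Section III splits a network using regularization, and Section IV builds the hierarchy. Section V derives a convergence rate, Sections VI and VII give the two algorithms, and Section VIII concludes.

## II. Background and Problem Statement

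### A. Quadratic Programming Background

Agent $i\in[N]$ has a state $x_i\in\mathbb R^{n_i}$ with $n_i\le d$. The objective is
$$f(x)=\tfrac12x^TQx+r^Tx,$$
where $Q$ has blocks $Q_{ij}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. A pair $ij$ with $i\neq j$ is an *edge* if $w_{ij}:=\|Q_{ij}\|>0$. Sums over $ij$ count each edge once.

**Assumption 1.** $Q$ is symmetric and $\delta:=\min_i\big(\lambda_{\min}(Q_{ii})-\sum_{j\ne i}w_{ij}\big)>0$. △

We scale $f$ so that $\delta=1$. Let $m$ be the number of nonzero blocks of $Q$, and set
$$\kappa=\max_i\|Q_{ii}\|,\qquad \ell=\lceil\log_2(2m\kappa)\rceil .$$
For each edge define
$$[a,b]_{ij}^2=|a|^2+|b|^2+2a^TQ_{ij}b/w_{ij}.$$
This form is positive semidefinite, so $[\cdot,\cdot]_{ij}$ is a seminorm on pairs, and $[a,b]_{ij}\le|a|+|b|$. With $G_i=Q_{ii}-\sum_{j\neq i}w_{ij}I\succeq I$, we have
$$x^TQx=\sum_{ij}w_{ij}[x_i,x_j]_{ij}^2+\sum_ix_i^TG_ix_i. \tag{1}$$
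In particular, $Q\succeq I$.

Running times count operations on real numbers, including roots, logarithms, and random sampling. Spectral computations on a single block cost $\mathrm{poly}(d)$. We use two published algorithms.

**Fact 1** ([4, Theorem 1.2]). Let $M\succ0$ have $m'$ nonzero blocks of size at most $d$, condition number $\kappa'$, and $M_{ii}\succeq\sum_{j\ne i}\|M_{ij}\|I$. Then $Mz=b$ can be solved to relative residual $\epsilon$ in expected time $m'\,\mathrm{poly}(d,\log(m'\kappa'/\epsilon))$.

The polynomial dependence on $d$ is stated in [4, Section 1.1]. Unequal blocks can be padded, and a failed run can be detected from its residual and repeated.

**Fact 2** ([16, Theorem 1.3]). Consider minimizing $c^Tz$ over $z\in\mathbb R^n$ subject to $Ez=b$ and $z\in Y=\prod_jY_j$. Suppose that:

- $E$ has full row rank, and each $Y_j$ is a convex set of constant dimension with a constant-time membership test;
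- $Y$ has diameter at most $R_0$ and contains a known ball of radius $\rho$ whose center satisfies $Ez=b$;
- a tree decomposition of width $\tau$ is given for the graph that joins two rows of $E$ whenever they involve a common block.

Then a feasible point within $\epsilon|c|R_0$ of optimal can be found in expected time $\tilde O\big(n\tau^2\log(R_0/\rho)\log(R_0/(\rho\epsilon))\big)$.

### B. Problem Statements

**Definition 1.** A *tree hierarchy* for $Q$ is a rooted tree with the following data.

- Each leaf $\lambda$ belongs to an agent $i(\lambda)$ and has a variable $u_\lambda\in\mathbb R^{n_{i(\lambda)}}$ and a weight $\theta_\lambda>0$. The weights of each agent sum to one.
- Each internal node $t$ has a vector variable $y_t$.
- $\Psi(u,y)$ is a positive semidefinite quadratic form in which two variables interact only if their nodes lie on a common root-to-leaf path.

Define averaging and copying by
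$$\bar u_i=\sum_{\lambda:\,i(\lambda)=i}\theta_\lambda u_\lambda,\qquad x^\uparrow_\lambda=x_{i(\lambda)}.$$
The hierarchy has *distortion* $K$ if
$$\bar u^TQ\bar u\le\Psi(u,y)\quad\text{for all }u,y, \tag{H1}$$
$$\min_y\Psi(x^\uparrow,y)\le K\,x^TQx\quad\text{for all }x. \tag{H2}$$

**Problem 1.** Construct a tree hierarchy with small distortion, few leaves per agent, and few variables on each root-to-leaf path. ◇

**Problem 2.** Use this one hierarchy to solve
$$\text{minimize}\quad F(x)=f(x)+\sum_ig_i(x_i)\qquad\text{subject to}\quad\sum_i\psi_{li}(x_i)\le0,\quad l\in[k_0],$$
for any closed proper convex $g_i$ and finite convex $\psi_{li}$. ◇

A point is *feasible* if it satisfies the constraints and has finite cost. We assume that one exists, so there is a unique minimizer $\hat x$. The function $g_i$ can contain both a set constraint and a regularization, as in [1].

## III. Splitting a Network by Regularization

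This section divides a group of agents into overlapping pieces of at most half its size. The division will be cheap for all states outside a few directions, and those directions will become the variables $y_t$.

Fix $V\subseteq[N]$ with $|V|\ge2$, and weights $0\le c_{ij}\le w_{ij}$ on the edges inside $V$. Let $\sigma=1/(40\ell^2)$. Define a scalar matrix $L$ and a block matrix $H$ on $V$ by
$$\zeta^TL\zeta=\sum_{ij}c_{ij}(\zeta_i-\zeta_j)^2+\sigma|\zeta|^2,\qquad x^THx=\sum_{ij}c_{ij}[x_i,x_j]_{ij}^2+\sigma\sum_{i\in V}|x_i|^2.$$
For a diagonal regularization $D\succeq0$, put
$$M=L+D,\qquad P=M^{-1}D.$$
The matrix $M^{-1}$ is entrywise nonnegative and $M\mathbf 1=\sigma\mathbf 1+D\mathbf 1$. Hence $\|M^{-1}\|_\infty\le1/\sigma$, and each row $P_i$ is nonnegative with sum at most one.

### A. Functions Along Which to Cut

The first lemma is a standard form of Hardy's inequality; compare [11].

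**Lemma 1.** If $h>0$ and $Mh\ge0$ entrywise, then for every $\zeta\in\mathbb R^V$,
$$\sum_{ij}c_{ij}\min\{1,|\log h_i-\log h_j|\}^2(\zeta_i^2+\zeta_j^2)\le18\,\zeta^TM\zeta.$$

*Proof:* See Appendix A. ∎

We generate such vectors at random. Draw $\xi\in\mathbb R^V$ with independent standard Cauchy entries, and let $\xi^+,\xi^-$ be its positive and negative parts. Using Fact 1, compute $h^+$ and $h^-$ with
$$\|M(h^\pm-\mathbf 1)-D\xi^\pm\|_\infty\le\sigma/128. \tag{2}$$
Set $\Lambda=\pi^{-1}\log(1+64m^2)$ and $\beta=1/(64(2+24\Lambda))$.

**Lemma 2.** Both $h^+$ and $h^-$ satisfy the hypotheses of Lemma 1. If $\|P_i-P_j\|_1>1/16$, then with probability at least $1/3$ one of them satisfies $|\log h_i-\log h_j|\ge\beta$.

*Proof:* See Appendix B. ∎

### B. The Splitting Algorithm

The algorithm removes agents whose value of $\log h$ is far from the median, and it doubles the regularization of those that remain. Agents near the threshold are removed fractionally. For a sufficiently large absolute integer $C$, let
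$$S=\lceil\log_2(4\kappa/\sigma)\rceil,\qquad J=C\ell,\qquad T=2J(S+1),\qquad \omega=\frac{\beta}{2T\ell}.$$
Thus $S=O(\ell)$, $T=O(\ell^2)$, and $1/\omega=O(\ell^4)$.

**Algorithm 1.** Set $\mu_i=1$ for all $i\in V$. For $s=0,\dots,S$:

1. Let $V_s=\{i:\mu_i>0\}$. Let $D_s$ have diagonal entries $2^s\sigma$ on $V_s$ and zero elsewhere.
2. Sample $J$ independent pairs $h^\pm$ as in (2), with $D=D_s$.
3. Process each of these $2J$ vectors $h$ in turn:
   - Let $\phi$ be $\log h$ minus its median over $V$.
   - Draw $k$ uniformly from $\{0,\dots,T\ell-1\}$, and let $z_i$ be the projection of $k+1-|\phi_i|/\omega$ onto $[0,1]$.
   - Output the two pieces $i\mapsto\mu_i(1-z_i)\mathbf 1_{\phi_i<0}$ and $i\mapsto\mu_i(1-z_i)\mathbf 1_{\phi_i>0}$.
   - Replace $\mu_i$ by $\mu_iz_i$.

Finally, output $\mu$ as a piece, and discard pieces that are identically zero. ◇

Denote the pieces by $\chi_e:V\to[0,1]$. Since $z_i=1$ when $\phi_i=0$, they satisfy $\sum_e\chi_e(i)=1$. Define
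$$\tau_{ij}=\sum_e\big(\chi_e(i)-\chi_e(j)\big)_+,\qquad a_i=\sum_jc_{ij}\tau_{ij}^2. \tag{3}$$
Here $\tau_{ij}=\tau_{ji}$ is the total variation distance between the assignments of $i$ and $j$. The number $a_i$ measures the cost of the split at agent $i$.

**Lemma 3.** Let $K_1=162\,T^2/\omega^2=O(\ell^{12})$.

1. The number $\nu_i$ of pieces that are positive at $i$ satisfies $\mathbb E\,e^{\gamma\nu_i}\le e^{\gamma(1+2/\ell)}$ for $0\le\gamma\le1$.
2. With probability at least $1-2^{-10\ell}$, every piece is supported on at most $|V|/2$ agents, and
$$\sum_ia_i\zeta_i^2\le K_1\,\zeta^TL\zeta \tag{4}$$
holds on a subspace of codimension at most $S$.

*Proof:* See Appendix C. ∎

The split has used only the norms of the blocks of $Q$. The next lemma transfers (4) to the blocks themselves and computes the exceptional directions. Let $\Delta=\mathrm{diag}(a_iI_{n_i})$.

**Lemma 4.** Suppose (4) holds on a subspace of codimension at most $S$, and let $H$ have $m'$ nonzero blocks. In expected time $m'\,\mathrm{poly}(d,\ell)$ one can compute a matrix $Z$ with at most $3d(S+1)$ columns and $Z^T\Delta Z=I$. With probability at least $1-2^{-10\ell}$, it satisfies
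$$\min_y\sum_ia_i|x_i-(Zy)_i|^2\le2\ell K_1\,x^THx\quad\text{for all }x. \tag{5}$$

*Proof:* See Appendix D. ∎

## IV. Construction of the Hierarchy

### A. Recursive Splitting

Each node $t$ carries a set of agents $V_t$, agent weights $\theta_t(i)$, and edge fractions $p_t(ij)$. An edge fraction is zero unless both endpoints lie in $V_t$.

**Algorithm 2.** At the root, set $V_t=[N]$ and let all weights and fractions equal one. Then proceed level by level.

- If $V_t=\{i\}$, make $t$ a leaf of agent $i$ with weight $\theta_t(i)$.
- Otherwise run Algorithm 1 with $c^t_{ij}=w_{ij}p_t(ij)$, and compute $Z_t$ by Lemma 4. For each piece create a child $e$ with
$$V_e=\operatorname{supp}\chi_e,\qquad\theta_e(i)=\theta_t(i)\chi_e(i),\qquad p_e(ij)=p_t(ij)\min\{\chi_e(i),\chi_e(j)\}.$$

Report failure if some $|V_e|$ exceeds $|V_t|/2$, or if some agent lies in more than $40\ell$ nodes of the current level, counting earlier leaves. ◇

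We attach the index $t$ to the quantities of Section III computed at node $t$. Suppose $\tau^t_{ij}>0$, and let $\lambda$ be a leaf of agent $i$ in the subtree of a child $e$ of $t$. Define
$$\pi^t_{ij}(\lambda)=\frac{(\chi_e(i)-\chi_e(j))_+}{\tau^t_{ij}}\cdot\frac{\theta_\lambda}{\theta_e(i)},\qquad b_{t\lambda}=\sum_jc^t_{ij}(\tau^t_{ij})^2\pi^t_{ij}(\lambda).$$
Terms with $\tau_{ij}^t=0$ are omitted throughout. The weights of the leaves of $i$ in the subtree of $e$ sum to $\theta_e(i)$. Hence $\pi^t_{ij}$ is a probability distribution on the leaves of $i$ below $t$, and
$$\sum_{\lambda\text{ below }t,\ i(\lambda)=i}b_{t\lambda}=a^t_i. \tag{6}$$
The quadratic form of the hierarchy is
$$\Psi(u,y)=\sum_\lambda\theta_\lambda u_\lambda^TG_{i(\lambda)}u_\lambda+3\ell\sum_{t\text{ internal}}\Psi_t(u,y_t),$$
where
$$\Psi_t=\sum_{ij}c^t_{ij}(\tau^t_{ij})^2\big[(Z_ty_t)_i,(Z_ty_t)_j\big]_{ij}^2+\sum_{\lambda\text{ below }t}b_{t\lambda}\big|u_\lambda-(Z_ty_t)_{i(\lambda)}\big|^2. \tag{7}$$

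Each leaf is tied directly to each of its ancestors. This makes the losses at different levels add rather than multiply, and it leads to the main result.

**Theorem 1.** Let Assumption 1 hold. Algorithm 2 runs in expected time $m\,\mathrm{poly}(d,\ell)$. With probability at least $1-1/m$, it returns a tree hierarchy such that:

1. the distortion is $K=O(\ell^{15})$, with an absolute constant;
2. the height is at most $\log_2N$, and each node has $O(\ell^2)$ children;
3. each agent has at most $40\ell$ leaves;
4. each $y_t$ has dimension $O(d\ell)$, and $\Psi$ is positive definite.

*Proof:* See Appendix E. ∎

### B. Necessity of Copies

In [1], each block of variables is updated in exactly one place. A hierarchy with the corresponding restriction cannot match Theorem 1.

**Theorem 2.** Let $Q$ be the Laplacian of the $n\times n$ grid plus $n^{-2}I$, where $n\ge2$ and there are $N=n^2$ scalar blocks. Consider a tree hierarchy with one leaf per agent and at most $k$ internal scalar variables on each root-to-leaf path. Its distortion is $\Omega\big(\sqrt N/(k+1)^2\big)$.

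*Proof:* See Appendix F. ∎

## V. Convergence Rate

We now turn to Problem 2. Each copy inherits its agent's costs and constraints in proportion to its weight.

**Algorithm 3.** Given a feasible $x$, form the tree problem
$$\begin{aligned}\text{minimize}\quad&\Gamma_x(u,y)=f(x)+\nabla f(x)^T(\bar u-x)+\tfrac12\Psi(u-x^\uparrow,y)+\sum_\lambda\theta_\lambda g_{i(\lambda)}(u_\lambda)\\ \text{subject to}\quad&\sum_\lambda\theta_\lambda\psi_{l,i(\lambda)}(u_\lambda)\le0,\quad l\in[k_0].\end{aligned}$$
Find a feasible $(u,y)$ within $\eta$ of optimal, set $x^+=\bar u$, and repeat. ◇

**Theorem 3.** If the hierarchy has distortion $K$, then for every instance of Problem 2 the point $x^+$ is feasible and
$$F(x^+)-F(\hat x)\le(1-1/K)\big(F(x)-F(\hat x)\big)+\eta.$$

*Proof:* Jensen's inequality shows that $\bar u$ is feasible. The average of $u-x^\uparrow$ is $\bar u-x$, so (H1) and Jensen's inequality give $F(\bar u)\le\Gamma_x(u,y)$.

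Let $v=\hat x-x$ and $x'=x+v/K$. Since $K\ge1$, the copied point $(x')^\uparrow$ is feasible for the tree problem. Write $g=\sum_ig_i$. By (H2) and convexity,
$$\min_y\Gamma_x\big((x')^\uparrow,y\big)\le f(x)+\frac{\nabla f(x)^Tv+\frac12v^TQv}{K}+\Big(1-\frac1K\Big)g(x)+\frac{g(\hat x)}K.$$
The right side equals $(1-1/K)F(x)+F(\hat x)/K$. ∎

By Theorem 1, $O(\ell^{15}\log(1/\epsilon))$ exactly solved tree problems reduce the cost gap by a factor $\epsilon$. This count does not depend on the block size, the constraints, or the regularizations.

## VI. Running Time: Set Constrained Case

To count operations, we must specify how the constraints are given.

**Assumption 2.** Each $g_i$ is the indicator function of
$$X_i=\{z:C_{il}z\in Y_{il}\text{ for all }l\in[k_1]\}.$$
Each $Y_{il}$ is closed and convex, has dimension bounded by a fixed constant, and has a constant-time membership test. The coupling constraints are $k_0\ge0$ linear inequalities $C_0x\le b^0$. For a known $R\ge2$:

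- each $Y_{il}$ contains the ball of radius $1/R$ about the origin;
- all $X_i$ and $Y_{il}$ lie in balls of radius $R$ about the origin;
- $|r|$, $\|C_0\|$, and $\|C_{il}\|$ are at most $R$, and the entries of $b^0$ lie in $[1/R,R]$. △

In other words, a strictly feasible point is known and has been translated to the origin. Taking the $Y_{il}$ to be intervals gives polytopes of any dimension. Taking $k_1=1$ and $C_{i1}=I$ gives arbitrary convex bodies of fixed dimension.

**Theorem 4.** Let Assumptions 1 and 2 hold, and let $0<\epsilon\le1/2$. A randomized sequential algorithm returns, with probability at least $1-1/m$, a feasible $x$ with $|x-\hat x|\le\epsilon$. Its expected running time is
$$m\cdot\mathrm{poly}\big(d,k_0,k_1,\log(m\kappa R/\epsilon)\big).$$

*Proof:* See Appendix G. ∎

Here $\hat x$ solves the original problem. Regularization is used only to build the tree, so it introduces no error into the solution.

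## VII. Independent Regularization: Unconstrained Case

Suppose there are no constraints, and agent $i$ chooses any $A_i\succeq0$ after the hierarchy has been built. Let $A=\mathrm{diag}(A_i)$ and $\hat x_A=-(Q+A)^{-1}r$, and set
$$\Psi_A(u,y)=\Psi(u,y)+\sum_\lambda\theta_\lambda u_\lambda^TA_{i(\lambda)}u_\lambda.$$
Define the symmetric matrix $\Phi_A$ by $\Phi_Ab=\bar u$, where $(u,y)$ minimizes $\frac12\Psi_A(u,y)-b^T\bar u$.

Assign each node $t$ to an agent in $V_t$. Agents communicate along the edges of $Q$ and of the tree, with arbitrary delays. A *communication cycle* ends once every agent has updated, the results have reached the agents that use them, and no older message remains in transit.

**Theorem 5.** Fix a hierarchy from Theorem 1, and let $0<\epsilon\le1/2$. For every block diagonal $A\succeq0$:

1. $K^{-1}(Q+A)^{-1}\preceq\Phi_A\preceq(Q+A)^{-1}$.
2. There is a totally asynchronous update law, using no timestamps, whose output satisfies $\|x-\hat x_A\|_{Q+A}\le\epsilon\|\hat x_A\|_{Q+A}$ after $O(\ell^{16}\log(1/\epsilon))$ cycles and from then on. Only agent $i$ takes $A_i$ as an input, and it stores $(1+\deg i)\,\mathrm{poly}(d,\ell)\log(1/\epsilon)$ numbers.

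*Proof:* By Jensen's inequality, (H1) and (H2) hold with $Q+A$ and $\Psi_A$ in place of $Q$ and $\Psi$. Part 1 follows by comparing
$$b^T\Phi_Ab=\max_{u,y}\big(2b^T\bar u-\Psi_A(u,y)\big),\qquad b^T(Q+A)^{-1}b=\max_x\big(2b^Tx-x^T(Q+A)x\big).$$

Consequently, the step $x\mapsto x-\Phi_A((Q+A)x+r)$ contracts the error by $1-1/K$ in the $(Q+A)$-norm. Starting from zero, $\lceil K\log(1/\epsilon)\rceil$ steps suffice.

Applying $\Phi_A$ takes two passes through the tree. In the upward pass, each node minimizes over its own variable and sends its parent a quadratic function of its ancestors' $O(d\ell^2)$ variables. The downward pass recovers the minimizers. Each agent hosts $O(\ell^2)$ nodes.

Give every step its own registers. The whole computation is then an acyclic network of depth $O(K\ell\log(1/\epsilon))$ with the stated storage. Whenever an agent updates, it recomputes all of its registers from the values it holds, and writes zero if an operation is undefined. By induction, all registers of depth at most $c$ are permanently correct after $c$ cycles, whatever their initial contents. ∎

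Thus agents need not know how their choices affect the condition number of $Q+A$. After preconditioning, it is at most $K$ for every choice.

## VIII. Conclusions

Every positive definite, strictly block diagonally dominant matrix has a tree hierarchy with polylogarithmic distortion and logarithmically many copies per agent. The hierarchy gives nearly linear time for constrained programs satisfying Assumption 2. It also gives polylogarithmically many asynchronous cycles for unconstrained programs with independent regularizations.

The construction is centralized and its logarithmic exponents are large, so we make no claim about practical speed. It remains open whether constrained problems can be solved in polylogarithmically many cycles with nearly linear total work.

## Appendix A

*Proof of Lemma 1:* Let $\rho_{ij}=\sqrt{h_j/h_i}$. Since $2\zeta_i\zeta_j\le\rho_{ij}\zeta_i^2+\rho_{ji}\zeta_j^2$,
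$$\zeta^TM\zeta\ge\sum_i\zeta_i^2\Big(\sigma+D_{ii}+\sum_jc_{ij}(1-\rho_{ij})\Big).$$
By the identity $2(1-\rho)=(1-\rho^2)+(1-\rho)^2$, twice the expression in parentheses equals
$$\sigma+D_{ii}+\frac{(Mh)_i}{h_i}+\sum_jc_{ij}(1-\rho_{ij})^2.$$
The first three terms are nonnegative. The result follows from $|1-e^{z/2}|\ge\frac13\min\{1,|z|\}$, which holds for all real $z$. ∎

## Appendix B

*Proof of Lemma 2:* By (2), $\|h^\pm-\mathbf 1-P\xi^\pm\|_\infty\le1/128$, so $h^\pm>0$. Also $Mh^\pm\ge(\sigma-\sigma/128)\mathbf 1\ge0$.

The variable $(P\xi)_i-(P\xi)_j$ is Cauchy with scale $\|P_i-P_j\|_1$. Its absolute value therefore exceeds $1/16$ with probability at least $1/2$.

Some entry of $\xi$ exceeds $8m$ in absolute value with probability at most $1/(4\pi)<1/12$. Also $\mathbb E\big[|\xi_k|\mathbf 1_{|\xi_k|\le8m}\big]=\Lambda$. By Markov's inequality,
$$\sum_k(P_{ik}+P_{jk})|\xi_k|\le24\Lambda$$
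with probability at least $5/6$.

Both events hold with probability at least $1/3$. In that case, one choice of sign gives $|(P\xi^\pm)_i-(P\xi^\pm)_j|>1/32$. For the corresponding $h$, we have $|h_i-h_j|>1/64$ and $h_i,h_j\le2+24\Lambda$. Hence $|\log h_i-\log h_j|\ge\beta$. ∎

## Appendix C

*Proof of Lemma 3:* Call the processing of one vector $h$ a *step*. There are $T$ steps.

**Overlap.** Once $z_i=0$, no mass remains at $i$. So $\nu_i$ is at most one plus the number of steps with $0<z_i<1$. In each step, at most one of the $T\ell$ values of $k$ gives $0<z_i<1$. Therefore
$$\mathbb E\,e^{\gamma\nu_i}\le e^\gamma\Big(1+\frac{e^\gamma-1}{T\ell}\Big)^T\le e^{\gamma(1+2/\ell)}.$$

**The good event.** Let $M_s=L+D_s$ and $P^s=M_s^{-1}D_s$, and let $V_{S+1}$ be the support of the final $\mu$. An agent that survives a step has $|\phi_i|<T\ell\omega=\beta/2$. The samples of stage $s$ are drawn after $V_s$ is fixed. By Lemma 2,
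$$\|P^s_i-P^s_j\|_1\le1/16\quad\text{for all }s\le S\text{ and }i,j\in V_{s+1}, \tag{8}$$
except with probability at most $(S+1)|V|^2(2/3)^J\le2^{-10\ell}$. Assume (8) from now on.

**Balance.** Every piece except the last lies strictly on one side of a median, so its support has at most $|V|/2$ agents. For the last piece, note that $2^S\sigma\ge4\kappa\ge4L_{ii}$. Thus for $i\in V_S$,
$$P^S_{ii}=2^S\sigma\,(M_S^{-1})_{ii}\ge\frac{2^S\sigma}{(M_S)_{ii}}\ge\frac45.$$
For distinct $i,j\in V_S$ this gives $P^S_{ii}-P^S_{ji}\ge3/5$. Hence (8) forces $|V_{S+1}|\le1\le|V|/2$.

**The regularizations are small outside $S$ directions.** For $s<S$, let $\bar P^s$ be the average of the rows $P^s_i$ over $i\in V_{s+1}$, or zero if that set is empty. Suppose that $\bar P^s\zeta=0$ for all $s<S$. We claim that
$$\zeta^TD_s\zeta\le8\,\zeta^TL\zeta,\qquad s=0,\dots,S. \tag{9}$$
This holds for $s=0$ because $D_0=\sigma I\preceq L$.

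For the inductive step, write $\zeta=v+P^s\zeta$ with $v=M_s^{-1}L\zeta$. Then
$$v^TD_sv\le v^TM_sv=\zeta^TLM_s^{-1}L\zeta\le\zeta^TL\zeta.$$
Next consider the matrix with entries $P^s_{ik}-\bar P^s_k$, for $i\in V_{s+1}$ and $k\in V_s$. Its absolute row sums are at most $1/16$ by (8). Its absolute column sums are at most $2\sum_{i\in V_{s+1}}P^s_{ik}\le2$, because $P^s$ is symmetric on $V_s\times V_s$. Its squared spectral norm is therefore at most $1/8$.

The columns of $P^s$ outside $V_s$ vanish and $\bar P^s\zeta=0$, so
$$\sum_{i\in V_{s+1}}(P^s\zeta)_i^2\le\frac18\sum_{k\in V_s}\zeta_k^2.$$
Combining the two bounds gives
$$\zeta^TD_{s+1}\zeta\le4\,v^TD_sv+\tfrac12\zeta^TD_s\zeta\le8\,\zeta^TL\zeta,$$
which proves (9).

**Cost of the split.** The distribution $(\chi_e(i))_e$ describes a particle that, at each step, exits low, stays, or exits high. The three probabilities are
$$\big((1-z_i)\mathbf 1_{\phi_i<0},\ z_i,\ (1-z_i)\mathbf 1_{\phi_i>0}\big).$$
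As a function of $\phi_i$, this triple is $(1/\omega)$-Lipschitz in total variation. Coupling the particles of $i$ and $j$ one step at a time, and using $\omega\le1$, we obtain
$$\tau_{ij}\le\frac1\omega\sum_{\text{steps}}\min\{1,|\phi_i-\phi_j|\}.$$
Now apply the Cauchy–Schwarz inequality, then Lemma 1 to each step with the matrix $M_s$ of its stage, and then (9):
$$\sum_ia_i\zeta_i^2=\sum_{ij}c_{ij}\tau_{ij}^2(\zeta_i^2+\zeta_j^2)\le\frac T{\omega^2}\sum_{\text{steps}}18\,\zeta^TM_s\zeta\le\frac{162\,T^2}{\omega^2}\,\zeta^TL\zeta.\qquad∎$$

## Appendix D

*Proof of Lemma 4:* Let $B=\Delta^{1/2}H^{-1}\Delta^{1/2}$ and $k=3d(S+1)$. We first show that at most $k$ eigenvalues of $B$ exceed $\ell K_1$.

Put $\Delta_0=\mathrm{diag}(a_i)$ and
$$\Theta_0=\Delta_0^{1/2}(K_1L+\Delta_0)^{-1}\Delta_0^{1/2},\qquad\Theta=\Delta^{1/2}(K_1H+\Delta)^{-1}\Delta^{1/2}=B(K_1I+B)^{-1}.$$
The eigenvalues of $\Theta_0$ lie in $[0,1)$. By (4) and the min-max principle, at most $S$ of them exceed $1/2$. Hence $\operatorname{tr}\Theta_0^\ell\le S+|V|2^{-\ell}\le S+1$.

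We have $H_{ii}=L_{ii}I$ and $\|H_{ij}\|=-L_{ij}$ for $i\ne j$. Expanding both inverses in Neumann series about their diagonals gives $\|\Theta_{ij}\|\le(\Theta_0)_{ij}$. Therefore
$$\operatorname{tr}\Theta^\ell\le d\operatorname{tr}\Theta_0^\ell\le d(S+1).$$
An eigenvalue of $B$ above $\ell K_1$ contributes more than $(1+1/\ell)^{-\ell}>1/3$ to this trace. This proves the claim.

If $B$ has order at most $k$, start from $Z=I$. Otherwise draw a standard Gaussian matrix $\Omega$ with $k$ columns. In an eigenbasis of $B$, split it into the square block $\Omega_1$ belonging to the top $k$ eigenvalues and the remainder $\Omega_2$. Standard Gaussian estimates [14] give
$$\|\Omega_1^{-1}\|,\ \|\Omega\|\le(2^\ell d)^{O(1)}$$
with probability at least $1-2^{-10\ell}$.

For a sufficiently large $p=O(\ell+\log d)$, apply $B$ repeatedly to obtain a matrix of the form $\Delta^{1/2}Z$ with
$$\|\Delta^{1/2}Z-B^p\Omega\|\le1.$$
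Since $\|B\|\le\kappa/\sigma$, it suffices to solve each system in $H$ to relative residual $\exp(-O((\ell+\log d)^2))$. Fact 1 gives the stated time.

Let $z$ be a unit vector orthogonal to the range of $\Delta^{1/2}Z$. Write $B^pz=(v_1,v_2)$ in the eigenbasis. Then
$$|v_2|\le(\ell K_1)^p,\qquad|\Omega_1^Tv_1+\Omega_2^Tv_2|\le1.$$
Hence $|B^pz|\le(2^\ell d)^{O(1)}(\ell K_1)^p\le(2\ell K_1)^p$. By Jensen's inequality, $z^TBz\le(z^TB^pz)^{1/p}\le2\ell K_1$. For every $x$, it follows that
$$(z^T\Delta^{1/2}x)^2\le(z^TBz)(x^THx)\le2\ell K_1\,x^THx.$$
Maximizing over $z$ gives (5).

Finally, use column operations to orthonormalize $\Delta^{1/2}Z$, discarding dependent columns. This preserves its range and gives $Z^T\Delta Z=I$. ∎

## Appendix E

*Proof of Theorem 1:* We treat the size of the tree and the two inequalities in turn.

**Size and probability.** Supports halve at each level until failure is reported, so the height is at most $\log_2N\le\ell$. Each node has at most $2T+1$ children.

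Let $N_k(i)$ count the nodes at depth $k$ that contain $i$, including earlier leaves. Set $\gamma_k=(1+2/\ell)^{-k}$, which is at least $1/8$ for $k\le\ell$. Different splits use independent randomness. By Lemma 3, $\exp(\gamma_kN_k(i))$ is therefore a supermartingale, which we stop at failure. It follows that $N_k(i)$ ever exceeds $40\ell$ with probability at most $e^{1-5\ell}$.

Before failure, each agent lies in at most $40\ell^2=1/\sigma$ nodes that are split. Including the exceptional events of Lemmas 3 and 4, the total failure probability is at most
$$Ne^{1-5\ell}+2\cdot40\ell^2N\cdot2^{-10\ell}\le2\cdot2^{-\ell}\le1/m.$$

Node $t$ costs $\mathrm{poly}(d,\ell)\sum_{i\in V_t}(1+\deg i)$ in expectation. Here the Cauchy samples affect the cost of (2) only through $\log(2+\|\xi\|_\infty)$, whose fixed moments are polynomial in $\ell$. Summing over nodes gives $m\,\mathrm{poly}(d,\ell)$, which also covers the computation of the $b_{t\lambda}$.

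**Inequality (H1).** For $i\in V_t$, let $\bar u^t_i$ be the $\theta$-weighted average of the leaves of $i$ in the subtree of $t$. Then $\bar u^t_i=\sum_e\chi_e(i)\bar u^e_i$. For an edge $ij$ inside $V_t$, let $v^t_{ij}=\sum_\lambda\pi^t_{ij}(\lambda)u_\lambda$. Then
$$(\bar u^t_i,\bar u^t_j)=\sum_e\min\{\chi_e(i),\chi_e(j)\}\,(\bar u^e_i,\bar u^e_j)+\tau^t_{ij}\,(v^t_{ij},v^t_{ji}).$$
Multiply by $p_t(ij)$ and sum over $t$. No leaf contains both agents, so the sum telescopes to
$$(\bar u_i,\bar u_j)=\sum_tp_t(ij)\,\tau^t_{ij}\,(v^t_{ij},v^t_{ji}).$$
The fractions $p_t(ij)$ sum to at most one on each level, and hence to at most $\ell$ overall. The triangle and Cauchy–Schwarz inequalities give
$$w_{ij}[\bar u_i,\bar u_j]_{ij}^2\le\ell\sum_tc^t_{ij}(\tau^t_{ij})^2\,[v^t_{ij},v^t_{ji}]_{ij}^2.$$
With $z=Z_ty_t$, the triangle and Jensen inequalities give
$$[v^t_{ij},v^t_{ji}]_{ij}^2\le3\Big([z_i,z_j]_{ij}^2+\sum_\lambda\pi^t_{ij}(\lambda)|u_\lambda-z_i|^2+\sum_\lambda\pi^t_{ji}(\lambda)|u_\lambda-z_j|^2\Big).$$
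Summing over edges yields $\sum_{ij}w_{ij}[\bar u_i,\bar u_j]_{ij}^2\le3\ell\sum_t\Psi_t$. Jensen's inequality bounds the terms involving $G_i$, and (1) then gives (H1).

**Inequality (H2).** Take $u=x^\uparrow$, and choose each $y_t$ to attain the minimum in (5). By (6), the second sum in (7) is at most $2\ell K_1\,x^TH_tx$. With $z=Z_ty_t$, we also have
$$[z_i,z_j]_{ij}^2\le3\big([x_i,x_j]_{ij}^2+|x_i-z_i|^2+|x_j-z_j|^2\big).$$
Since $\tau_{ij}^t\le1$, the first sum in (7) is at most $(3+6\ell K_1)\,x^TH_tx$. Thus $\Psi_t\le(3+8\ell K_1)\,x^TH_tx$.

Each agent lies in at most $1/\sigma$ internal nodes, so
$$\sum_tx^TH_tx\le\ell\sum_{ij}w_{ij}[x_i,x_j]_{ij}^2+|x|^2\le\ell\,x^TQx.$$
Hence (H2) holds with $K=1+3\ell^2(3+8\ell K_1)=O(\ell^{15})$.

**Definiteness.** If $\Psi(u,y)=0$, then $u=0$ because $G_i\succeq I$. By (6) and $Z_t^T\Delta_tZ_t=I$, we then have $\Psi_t\ge|y_t|^2$, so $y=0$. ∎

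## Appendix F

*Proof of Theorem 2:* Take a lowest node $t$ with more than $2N/3$ leaves below it. Some collection of its children has between $N/3$ and $2N/3$ leaves in total. Let $U$ be the corresponding set of agents.

Choose a minimizer $y(x)$ in (H2) that is linear in $x$. On a subspace of codimension at most $k$, its components at $t$ and at all ancestors of $t$ vanish. There $\Psi$ splits into two nonnegative parts, one for the chosen subtrees and one for the remaining variables. Applying (H1) to the first part gives
$$(x\mathbf 1_U)^TQ(x\mathbf 1_U)\le K\,x^TQx \tag{10}$$
on that subspace.

Call a row or column of the grid *mixed* if it meets both $U$ and its complement. If each of the two sets contains a full row, then all columns are mixed. Otherwise one of them lies entirely in mixed rows, so at least $n/3$ rows are mixed. By symmetry, assume that at least $n/3$ rows are mixed.

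Let $g=\lfloor n/(3k+3)\rfloor$. If $g<3$, the claim follows from $K\ge1$. Otherwise, list the mixed rows in order and form $k+1$ consecutive groups of $g$ rows. For each group define a vector that is constant along rows, as follows.

- On the $j$th row of the group it equals $\min\{j-1,g-j\}/g$.
- On the other mixed rows it is zero.
- An unmixed row repeats the preceding row, or is zero if it is the first row.

These vectors have disjoint supports and change across disjoint sets of edges. Some combination $x$ of them with unit coefficient vector satisfies (10). For this $x$, we have $x^TQx\le n/g+1$. Each mixed row contains an edge leaving $U$, so the left side of (10) is $\Omega(g)$. Hence $K=\Omega(g^2/n)=\Omega(n/(k+1)^2)$. ∎

## Appendix G

*Proof of Theorem 4:* Build the hierarchy and run Algorithm 3 from $x=0$ with $\eta=\epsilon^2/(4K)$. Since $Q\succeq I$, the initial gap is at most $R^2/2$. By Theorem 3, after $\lceil K\log(2R^2/\epsilon^2)\rceil$ iterations the gap is at most $\epsilon^2/2$. Strong convexity then gives $|x-\hat x|\le\epsilon$.

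It remains to put each tree problem into the form of Fact 2. Below, "polynomial" means polynomial in $m,d,k_0,k_1,\kappa$, and $R$.

**Bounds.** For fixed feasible $u$, the optimal $y_t$ does at least as well as $y_t=0$ in (7). By (6) and $Z_t^T\Delta_tZ_t=I$,
$$|y_t|\le2\Big(\sum_\lambda b_{t\lambda}|u_\lambda-x_{i(\lambda)}|^2\Big)^{1/2}\le4R\sqrt{N\kappa}.$$
We may therefore confine every coordinate of $u$ and $y$ to $[-4R\sqrt{N\kappa},\,4R\sqrt{N\kappa}]$.

The objective is a linear function plus a sum of squares of affine functions. Each leaf contributes $O(d\ell)$ squares, which involve that leaf and its ancestors. After factoring the first sum in (7), each internal node contributes $O(d\ell)$ squares in $y_t$. All coefficients are polynomially bounded, again by (6) and $Z_t^T\Delta_tZ_t=I$.

**Variables and rows.** We introduce the following auxiliary variables.

- Each node receives its own copy of its ancestors' variables, tied by equalities to the versions held by its parent.
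- Each square $v^2$ is replaced by a variable $s$. An equality defines $v$, and $(v,s)$ is constrained to $\{v^2\le s\le W\}$. Here $W$ is a polynomial bound with $W\ge2v^2+2$ throughout the box above.
- Each local constraint is replaced by a variable in $Y_{il}$ equated to $C_{il}u_\lambda$.
- Each coupling inequality receives a slack variable in $[0,W']$, for a sufficiently large polynomial $W'$.

All blocks have constant dimension. Each equality introduces a new scalar variable, so the rows are linearly independent. Setting $u=0$, $y=0$, and every $s=W-1$ determines a feasible point with an inverse polynomial interior radius.

**Width.** Assign each row other than the coupling rows to the node that introduced it. The variables of node $t$ occur only in the rows of $t$, the rows of its children, and the $k_0$ coupling rows. Take these rows as the bag of $t$. Each non-coupling row then lies only in the bags of its own node and that node's parent. This gives a tree decomposition of width $\mathrm{poly}(d,k_0,k_1,\ell)$.

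There are $N\,\mathrm{poly}(d,k_0,k_1,\ell)$ variables. By Fact 2, each tree problem is solved to additive error $\eta$ in expected time $N\,\mathrm{poly}(d,k_0,k_1,\log(m\kappa R/\epsilon))$. Each gradient costs $O(md^2)$. Summing over the iterations and adding the cost from Theorem 1 completes the proof. ∎
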